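# SETH-Tight Tree Width Bounds for Mixed Strategy Edge Blocking with Short Attack Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Ward, Neumann, Neumann and Nguyen study how to block edges of an Active Directory attack graph. They show that pure strategy blocking is fixed-parameter tractable in the tree width when attack paths are short and there are few distinct failure rates. They also study mixed strategy blocking, in which each edge has its own blocking probability and success rates multiply along a path. We determine how far the tree width approach extends to this model.

Consider $n$ nodes, a fixed number $k$ of distinct failure rates, and a tree decomposition of fixed width $w$. We solve the decision problem exactly in time $n^{k(w+1)}$, up to a polynomial factor. For bounded path length, we reach additive error $\epsilon$ in time $O(\epsilon^{-1}\log(2/\epsilon))^{w+1}$, up to a polynomial in the input size and $1/\epsilon$.

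Our main result is that the coefficient of $w$ in both exponents is optimal under the Strong Exponential Time Hypothesis (SETH): the first for every $k$, and the second as $k$ grows. This holds on acyclic graphs with budget one and at most six edges on any path. On such graphs the exact problem is W[1]-hard in $w$ even if all edges have the same failure rate. In all lower bounds, the values of the failure rates are part of the input.

## 1 Introduction

An Active Directory (AD) environment can be drawn as an attack graph. Its nodes are accounts, computers and groups, and an edge records that control of one gives access to another. An attacker starts at an entry node and tries to reach Domain Admin (DA). Every edge fails with some probability, and a defender spends a budget on making edges fail more often.

Guo et al. [10] build their algorithms on two observations: AD graphs resemble trees, and their attack paths are short. Their dynamic program TDCycle finds an optimal pure strategy for budget $b$ in time $O(H^{2w^2}b^2w^2n)$. Here $H$ counts the possible success rates of a path, so $H=O(l^k)$ for $k$ failure rates and paths of at most $l$ edges. For mixed strategies, they prove NP-hardness and give approximations based on linear and mixed-integer programming. This leaves open whether TDCycle has a mixed strategy counterpart.

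We show that it has no fixed-parameter counterpart unless FPT = W[1], and we identify the best exponents under SETH. An exact dynamic program can use about $n^k$ states for each vertex in a bag, and an approximate one about $1/\epsilon$. No algorithm of any kind improves the resulting dependence on $w$. *For exact mixed strategy blocking, restricting paths to six edges does not lower the coefficient of $w$ in the exponent.*

The reason is that an optimal mixed strategy equalizes competing paths. Two short paths that share a node thereby force a fixed ratio between the probabilities of passing two edges. A zigzag of such paths multiplies many ratios together, although the attacker can never walk along the zigzag. We use this to store a number of size about $n^k$ in a single node.

The lower bounds concern high precision. For fixed $k$ the gap in success rate is inverse polynomial, and our approximation scheme shows that a vanishing gap is unavoidable. The reduction chooses the failure rates. With one extra rate, they can all lie within $O(1/n)$ of any prescribed constant. We leave open the case of rates fixed in advance, such as exactly $0.05$ and $0.2$.

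## 2 Related Research

Guo et al. [9] introduced fixed-parameter edge blocking for AD graphs, for pure strategies. The closest earlier lower bound for mixed strategies is Theorem 1 of [10]. It gives NP-hardness for short paths, on graphs of unbounded tree width and with unbounded budget.

Pure blocking is closely related to length-bounded cut. Dvořák and Knop [6] proved that problem W[1]-hard in the path width, and Bentert, Heeger and Knop [2] excluded time $n^{o(w)}$ under the Exponential Time Hypothesis. These reductions necessarily use long paths, since the problem is fixed-parameter tractable in the width and the length bound together [6, 12]. Our dynamic program labels vertices by distances, as Kolman's [12] does. The additional step is to find a finite set of labels for a continuous problem.

Mixed blocking amounts to lengthening edges at a concave cost. Fulkerson and Harding [8] solved the version with linear costs in polynomial time. Bienstock and Muñoz [3] approximate polynomial programs of small tree width by discretization, and limits of tree width methods in continuous optimization are studied in [5, 7]. In those settings a reduction may choose its objective. Here every blockable edge has the same cost function.

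We borrow three classical devices. Maximizing a convex function forces discrete choices [13]. A partition is a closed walk on a line with prescribed step lengths [14]. Splitting numbers into digits transfers the Subset Sum lower bound of [1] to several equations, as in [11].

## 3 Formal Model Description

We use the model of [10]. The input $I$ contains a directed graph $G=(V,E)$ with $n$ nodes, a set of entry nodes, a non-entry node DA, a set $E_b\subseteq E$ of blockable edges, and a budget $b$. Each edge has a rational failure rate $f(e)\in[0,1)$, and at most $k$ distinct rates occur. An *attack path* is a simple path from an entry node to DA. We are also given a tree decomposition of width $w$ of the underlying undirected graph (see [4]), and a bound $l\le n$ on the number of edges of an attack path.

A *defense* is a map $B:E\to[0,1]$ that vanishes outside $E_b$ and has $\sum_e B(e)\le b$. Set

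$$\mathrm{SR}(B)=\max_{\text{attack paths }P}\ \prod_{e\in P}(1-f(e))(1-B(e)),\qquad \mathrm{OPT}=\min_B \mathrm{SR}(B).$$

The *exact problem* asks whether $\mathrm{OPT}\le\rho$ for a given rational $\rho\in(0,1]$. A defense is *$\epsilon$-optimal* if $\mathrm{SR}(B)\le \mathrm{OPT}+\epsilon$.

Call an instance *restricted* if $G$ is simple and acyclic, every directed path has at most six edges, $b=1$, and the decomposition is a path decomposition. We state the negative results first. All proofs are in the appendix.

**Theorem 1.** *Assume SETH. Fix $k\ge1$, $\eta\in(0,1)$ and any function $\varphi$. On restricted instances with at most $k$ failure rates:*

*(a) the exact problem cannot be solved in time $\varphi(w)\,n^{(k-\eta)w}\,\mathrm{poly}(|I|)$;*

*(b) if $k\ge2/\eta$, an $\epsilon$-optimal defense cannot be found in time $\varphi(w)\,(1/\epsilon)^{(1-\eta)w}\,\mathrm{poly}(|I|,1/\epsilon)$.*

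The degrees of the polynomials may depend on $k$, but not on $w$.

**Theorem 2.** *On restricted instances, the exact problem is (a) W[1]-hard in $w$ for $k=1$, and (b) NP-hard for $w\le10$ when $k$ is unbounded.*

**Corollary 1.** *Fix a rational $f_0\in(0,1)$. If one more distinct failure rate is allowed, both theorems hold with all rates equal to $f_0+O(1/n)$.*

On restricted instances, pure blocking is solved by trying each edge. A lottery that blocks just one random edge can be optimized by a linear program with one constraint per attack path. The hardness therefore comes from the product formula, which treats blocking events as independent.

## 4 Tree Decomposition based Dynamic Program for Mixed Strategy Blocking

Give edge $e$ the length $\ell_e=-\ln(1-f(e))$. Adding $y\ge0$ to the length of a blockable edge costs $g(y)=1-e^{-y}$. Write $y^+=\max(y,0)$.

**Definition 1 (Height function).** Fix $T\ge0$. For $\pi:V\to\mathbb R$, the *gap* of $e=(u,v)$ is $\Delta_e=\pi(v)-\pi(u)-\ell_e$. We call $\pi$ a *height function* if it is $0$ on entry nodes, $\pi(\mathrm{DA})=T$, and $\Delta_e\le0$ on unblockable edges. Its *cost* is $\sum_{e\in E_b}g(\Delta_e^+)$.

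**Lemma 1.** *We have $\mathrm{OPT}\le e^{-T}$ if and only if some height function costs at most $b$. If a height function exists, there is a cheapest one whose values all lie in $[0,T]$ and each equal $0$ or $T$ plus a signed sum of at most $n$ edge lengths.*

The signed sums follow undirected paths, which can be long even when all attack paths are short. The dynamic program stores one candidate height for each vertex in a bag.

**Theorem 3.** *(a) The exact problem can be solved in time $(2(2n+1)^k)^{w+1}\,\mathrm{poly}(|I|)$.*

*(b) For $\epsilon\in(0,1)$, an $\epsilon$-optimal defense can be found in time $O\big(\tfrac l\epsilon\log\tfrac2\epsilon\big)^{w+1}\,\mathrm{poly}(|I|,1/\epsilon)$.*

## 5 Storing Large Numbers with Short Attack Paths

Let $\delta>0$ and let $\Lambda\ge2$ be an integer. Put

$$W=k\Lambda,\qquad M=\delta\Lambda^k,\qquad T=2M+5\delta.$$

We use only the $k$ lengths $\lambda_\kappa=\delta\Lambda^{\kappa-1}$, for $1\le\kappa\le k$. The failure rates are rounded to rationals at the very end.

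Some nodes are designated *left* or *right*. The *position* of a left node $p$ is $\pi(p)-M-\delta$, and that of a right node $p'$ is $\pi(p')-M-3\delta$. Certain left nodes are *variables*. We use one symbol for a variable and its position.

**Line:** A line from a left node $p$ to a right node $p'$ is a path

$$s\to p\leadsto p'\to s'\to \mathrm{DA},$$

where $s$ is a new entry node and $s'$ is a new node. The three displayed edges have length $\delta$. The *outer edges* $s\to p$ and $p'\to s'$ are blockable, and $s'\to\mathrm{DA}$ is not. The middle part runs through new nodes and is one of the following:

- a *tie*: two unblockable edges of length $\delta$;
- a *step* of size $\lambda_\kappa$: three unblockable edges of lengths $\delta,\delta,\lambda_\kappa$;
- a *spring*: a blockable edge followed by an unblockable edge, both of length $\delta$.

**Ladder:** Let $c\in[0,M]$ be a multiple of $\delta$. Base-$\Lambda$ expansion gives $0=c_0<\dots<c_r=c$, with $r\le W$ and every increment among the $\lambda_\kappa$. Put $c_{-h}=-c_h$. A ladder of *radius* $c$ at a variable $u$ has left nodes $L_h$ and right nodes $L'_h$ for $|h|\le r$. All are new except $L_0=u$. It has a tie from $L_h$ to $L_h'$ for every $h$, and a step of size $c_h-c_{h-1}$ from $L_{h-1}$ to $L'_h$ for $-r<h\le r$.

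**Link:** Let $a\in[0,M]$ be a multiple of $2\delta$. A link of *span* $a$ between variables $u$ and $v$ has a new ladder of radius $a/2$ at each of them. From the lowest left node of each ladder, it has $W$ springs to the highest right node of the other.

Call a height function *taut* if all its gaps are nonnegative.

**Lemma 2.** *In a graph made of ladders and links, the taut height functions correspond bijectively to the assignments of the variables satisfying*

- *$|u|\le M-c$ for every ladder of radius $c$ at $u$, including ladders inside links;*
- *$|u-v|\le a$ for every link of span $a$ between $u$ and $v$.*

*With $N=|E_b|$, the cost of such a function is $N-\Phi$, where*

$$\Phi=\sum_{\text{variables }u}\mu_u\cosh u+\sum_{\text{links}}2We^{-a}\cosh(u-v).\tag{1}$$

*Each link at $u$ contributes at most $12W$ to $\mu_u$, and each other ladder at $u$ at most $10W$. Every contribution is positive and is determined by the span or radius.*

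## 6 Reduction from Vector Partition

An instance of Vector Partition is a matrix $A\in\mathbb Z_{\ge0}^{d\times m}$ with row sums at most $U$, where $U\ge1$. It is *solvable* if $A\sigma=0$ for some $\sigma\in\{-1,1\}^m$. Given $k$, set $K=10^4dm$, let $\Lambda$ be the least positive multiple of $4$ with $\Lambda^k\ge4K^3U$, and keep $W=k\Lambda$.

**Theorem 4.** *In time polynomial in $KW$, one can construct a rational $\rho$ and a restricted instance with $O(KW)$ nodes, at most $k$ failure rates, and width at most $d+9$, with the following property. For $\epsilon=1/(2K^2W^2\Lambda^k)$, we have $\mathrm{OPT}\le\rho$ if $A$ is solvable, and $\mathrm{OPT}>\rho+\epsilon$ otherwise.*

Choose $\delta$ so that $M=1/(KW)$, and put

$$R=M/4,\qquad X=R/K,\qquad a_{ij}=K^2\delta A_{ij},\qquad \omega=2We^{-M}\in[W,2W].$$

Then $T\le3M$, the numbers $R$ and $a_{ij}/2$ are multiples of $\delta$, and $\sum_j a_{ij}\le X$ for every $i$.

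**The core:** For each row $i$, variables $x_{i0},\dots,x_{im}$ hold its partial sums. For each column $j$, a variable $q_j$ chooses the sign. There is also a variable $z_{ij}$ for each entry. For $1\le i\le d$ and $1\le j\le m$, add four links:

- one of span $a_{ij}$ between $x_{i,j-1}$ and $x_{ij}$;
- three of span $M$, on the pairs $(x_{ij},q_j)$, $(q_j,z_{ij})$ and $(z_{ij},x_{i,j-1})$.

Add a ladder of radius $M$ at each $x_{i0}$ and $x_{im}$, of radius $M-R$ at each $q_j$, and of radius $M-\zeta_{ij}$ at each $z_{ij}$. The numbers $\zeta_{ij}\in[0,2R]$ are chosen below. The constraints of Lemma 2 become

$$x_{i0}=x_{im}=0,\quad |x_{ij}-x_{i,j-1}|\le a_{ij},\quad |q_j|\le R,\quad |z_{ij}|\le\zeta_{ij}.\tag{2}$$

Indeed, (2) gives $|x_{ij}|\le X$ and puts every variable in $[-M/2,M/2]$, which implies the remaining constraints. The zero assignment satisfies (2).

A ladder has at most $5W$ lines and a link at most $12W$. The core has $4dm$ links and at most $4dm$ further ladders, hence at most $68dmW$ lines. Its number $N$ of blockable edges therefore satisfies

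$$NT\le 204\,dmW\cdot3M<0.07.\tag{3}$$

**Lemma 3.** *Some cheapest height function of the core is taut.*

**Cancelling the cost of storage:** The terms $\mu_u\cosh u$ in (1) reward large partial sums. They can far outweigh the penalty for missing the target by one unit. Overpowering them with more springs would enlarge the graph and lose the exponent $k$. We instead choose the $\zeta_{ij}$ so that these terms telescope.

Fix a row, drop the index $i$, and write $\mu_j$ for $\mu_{x_j}$. By Lemma 2, $\mu_j\le48W$, and $\mu_j$ does not depend on any $\zeta$. Start with $\nu_m=\mu_m$. For $j=m,\dots,1$, choose a multiple $\zeta_j\in[0,2R]$ of $\delta$ such that

$$\xi_j:=\nu_j\sinh a_j+\omega\sinh(R+a_j)-\omega\sinh\zeta_j\quad\text{satisfies}\quad|\xi_j|\le\omega\delta,\tag{4}$$

and set

$$\nu_{j-1}=\mu_{j-1}+\nu_j\cosh a_j+\omega\cosh(R+a_j)+\omega\cosh\zeta_j.\tag{5}$$

**Lemma 4.** *The choices in (4) are possible. There is an explicit number $\beta$, with $|\beta|\le0.1$, such that the minimum cost of the core is at most $\beta+\delta$ if $A$ is solvable, and at least $\beta+1000\delta$ otherwise.*

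Theorem 4 follows by adding separate paths that consume the rest of the unit budget.

## Appendix

### Proof of Lemma 1

Given a height function, set $B(e)=g(\Delta_e^+)$. Every attack path then has length $\sum(\ell_e+\Delta_e^+)\ge T$, so $\mathrm{SR}(B)\le e^{-T}$.

Conversely, suppose $\mathrm{SR}(B)\le e^{-T}$. Let $\pi(v)$ be the distance from the entry nodes to $v$ under the lengths $\ell_e-\ln(1-B(e))$, capped at $T$. This is a height function with values in $[0,T]$, and $g(\Delta_e^+)\le B(e)$ for all $e$. In particular, restricting to values in $[0,T]$ loses nothing.

These height functions form a polytope. Cut it into closed cells by the hyperplanes $\Delta_e=0$. The cost is concave on each cell, so its minimum is attained at a vertex of a cell. At that vertex, consider the undirected graph of edges with zero gap. Every component contains a node of height $0$ or $T$, since otherwise it could be shifted slightly in both directions within the cell. A simple path to that node gives the signed sum. ∎

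### Proof of Theorem 3

The cost of a height function is a sum of terms that each depend on the two ends of an edge. If heights come from a set $\mathcal H$, the usual dynamic program minimizes it with tables of size $|\mathcal H|^{w+1}$. We charge every edge to one bag, give violated constraints infinite cost, and store the cheapest extension of each labelling of a bag to its subtree.

(a) Take $T=-\ln\rho$, and let $f_1,\dots,f_k$ be the failure rates. By Lemma 1, we may restrict $e^{-\pi(v)}$ to the numbers $\rho^s\prod_\kappa(1-f_\kappa)^{n_\kappa}$, with $s\in\{0,1\}$ and integers $|n_\kappa|\le n$. There are at most $2(2n+1)^k$ of them. All edge costs are rationals with a common denominator of polynomial bit length, so the computation is exact.

(b) Let $\gamma=\epsilon/(2l)$. Round each success rate $1-f(e)$ up to an integer power of $1-\gamma$. Each rises by at most $\gamma$, so every $\mathrm{SR}(B)$ rises by at most $\epsilon/2$.

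Try the targets $\rho_j=(1-\gamma)^j$ for $0\le j\le J=\lceil\gamma^{-1}\ln(2/\epsilon)\rceil$. By Lemma 1, target $\rho_j$ needs only the labels $e^{-\pi(v)}\in\{\rho_0,\dots,\rho_j\}$. Return a defense for the largest feasible $j$. Either $j=J$ and $\rho_j\le\epsilon/2$, or the rounded optimum exceeds $\rho_{j+1}\ge\rho_j-\gamma$. In both cases the defense is $\epsilon$-optimal for the original instance. ∎

### Proof of Lemma 2

Under a taut function, unblockable edges have zero gap. Consider a line whose left and right nodes have positions $\alpha$ and $\alpha'$. These determine the heights of its other nodes, and its outer gaps are $M+\alpha$ and $M-\alpha'$. The line is taut exactly when these are nonnegative and:

- $\alpha'=\alpha$ for a tie;
- $\alpha'=\alpha+\lambda$ for a step of size $\lambda$;
- $\alpha'\ge\alpha$ for a spring, whose middle blockable edge has gap $\alpha'-\alpha$.

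In a ladder at $u$, both $L_h$ and $L_h'$ therefore have position $u+c_h$. The outer gaps are nonnegative exactly when $|u|\le M-c$. The ties have outer gaps $M+c_h\pm u$ for $-r\le h\le r$, because $c_{-h}=-c_h$. The steps have outer gaps $M+c_h\pm u$ for $-r\le h<r$. Each of these $4r+1\le5W$ pairs contributes $2e^{-M-c_h}\cosh u$ to $\sum_{e\in E_b}e^{-\Delta_e}$, and $M+c_h\ge0$.

In a link, the springs have middle gaps $a\pm(u-v)$ and outer gaps $M-a/2\pm u$ and $M-a/2\pm v$. Each occurs $W$ times. The springs thus add the constraint $|u-v|\le a$ and contribute

$$2We^{-a}\cosh(u-v)+2We^{-M+a/2}(\cosh u+\cosh v).$$

Finally, a taut function costs $N-\sum_{e\in E_b}e^{-\Delta_e}$. ∎

### Proof of Lemma 3

Let $\pi$ be a cheapest height function with values in $[0,T]$, and let $S=\sum_{e}(-\Delta_e)^+$. We first find a taut function close to $\pi$.

Identify all entry nodes. Up to an additive constant, being a taut height function is a system of inequalities of the form $\pi(v)-\pi(u)\le c$. Regard each as an arc from $u$ to $v$ of weight $c$. The system is feasible by (2), so there is no negative cycle. With $\mathrm{dist}$ denoting distance in this auxiliary graph,

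$$\pi'(v)=\min_u\big(\pi(u)+\mathrm{dist}(u,v)\big)$$

satisfies the system. The violations of the system by $\pi$ total $S$. Summing along a simple shortest path gives $\pi(v)-\pi(u)\le\mathrm{dist}(u,v)+S$, so $\pi-S\le\pi'\le\pi$. After adding a constant, $\pi'$ is a taut height function whose gaps satisfy $|\Delta'_e-\Delta_e|\le S$.

The lines partition the edges into attack paths, so $\sum_e\Delta_e=\sum_e\Delta'_e$. Hence

$$\sum_{e\in E_b}\Delta_e^+=\sum_{e\in E_b}\Delta_e'+S.$$

All terms in these sums lie in $[0,T]$, where the derivative of $y-g(y)$ lies in $[0,T]$. By (3),

$$\mathrm{cost}(\pi)-\mathrm{cost}(\pi')\ge S-NTS\ge0.\qquad∎$$

### Proof of Lemma 4

For $0\le y\le M$ we have $y\le\sinh y\le1.1y$ and $\cosh y\le e^y\le1.1$.

**The recursion is well defined:** As long as the choices have succeeded, (5) gives $0<\nu_{j-1}\le e^{a_j}(\nu_j+54W)$. Thus $\nu_j\le54W(m+1)e^X\le120m\omega$, and

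$$\nu_j\sinh X\le132m\omega R/K\le\omega R/50.\tag{6}$$

The value of $\sinh\zeta_j$ that makes $\xi_j$ zero is therefore positive and at most $R/50+1.1(R+X)<2R$. So the exact solution lies in $[0,2R]$. The nearest multiple of $\delta$ gives $|\xi_j|\le0.55\omega\delta$.

**Choosing signs:** By Lemmas 2 and 3, it suffices to maximize $\Phi$ subject to (2). Since $\Phi$ is convex in each $q_j$, some maximizer has $q_j=-\sigma_jR$ with $\sigma_j\in\{-1,1\}$. The terms that contain $z=z_{ij}$ sum to

$$C\cosh z-\omega(\sinh q_j+\sinh x_{i,j-1})\sinh z$$

for some $C>0$ independent of $z$. The bracket has the sign of $q_j$, because $X<R$. Both terms are therefore maximized at $z=\sigma_j\zeta_{ij}$. From now on, $q$ and $z$ have this form.

**Telescoping:** Fix a row and define

$$F_j(y)=\nu_j\cosh y+\omega\cosh(y+\sigma_jR),\qquad D_j=F_j(x_{j-1}+\sigma_ja_j)-F_j(x_j).$$

The addition formula for $\cosh$, with (4) and (5), gives for every $y$

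$$F_j(y+\sigma_ja_j)+\omega\cosh(y-\sigma_j\zeta_j)+\mu_{j-1}\cosh y=\nu_{j-1}\cosh y+\sigma_j\xi_j\sinh y.$$

Put $y=x_{j-1}$, replace the first term by $D_j+F_j(x_j)$, and sum over $j$. Since $\nu_m=\mu_m$ and $x_0=0$,

$$\sum_{j=0}^m\mu_j\cosh x_j+\omega\sum_{j=1}^m\big(\cosh(x_j-q_j)+\cosh(x_{j-1}-z_j)\big)=\nu_0-\sum_{j=1}^mD_j+\sum_{j=1}^m\sigma_j\xi_j\sinh x_{j-1}.$$

Restore the row index and define

$$\Phi^*=\sum_i\nu_{i0}+\sum_j\mu_{q_j}\cosh R+\sum_{i,j}\big(\mu_{z_{ij}}\cosh\zeta_{ij}+\omega\cosh(R+\zeta_{ij})+2We^{-a_{ij}}\cosh a_{ij}\big).$$

The number $\beta=N-\Phi^*$ depends on neither $x$ nor $\sigma$. Substituting in (1) yields

$$\mathrm{cost}=\beta+\sum_{i,j}D_{ij}+\sum_{i,j}2We^{-a_{ij}}\big(\cosh a_{ij}-\cosh(x_{ij}-x_{i,j-1})\big)+\mathrm{err},\tag{7}$$

where $|\mathrm{err}|\le dm\cdot\omega\delta\cdot1.1X\le\delta$. Every term of the second sum is nonnegative by (2).

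**The gap:** If $A\sigma=0$, take $x_{ij}=\sum_{j'\le j}\sigma_{j'}a_{ij'}$. This satisfies (2), and both sums in (7) vanish. The cost is at most $\beta+\delta$.

For the other direction, fix a row again. For $|y|\le X$, (6) gives

$$\sigma_jF_j'(y)=\sigma_j\nu_j\sinh y+\omega\sinh(R+\sigma_jy)\in[\omega R/2,\ 2\omega R]\subseteq\Big[\frac1{8K},\frac1K\Big].$$

Both $x_j$ and $x_{j-1}+\sigma_ja_j$ lie in $[-X,X]$, and $\sigma_j(x_{j-1}+\sigma_ja_j-x_j)\ge0$ by (2). As $x_0=x_m=0$,

$$\sum_jD_j\ge\frac1{8K}\sum_j|x_{j-1}+\sigma_ja_j-x_j|\ge\frac1{8K}\Big|\sum_j\sigma_ja_j\Big|.$$

If $A$ is not solvable, the right side is at least $K\delta/8\ge1250\delta$ in some row. The cost is then at least $\beta+1000\delta$.

To bound $\beta$, evaluate (7) at $x=0$. In each sum, the term indexed by $ij$ lies in $[0,a_{ij}]$. The cost lies in $[0,NT]$, so $|\beta|\le NT+2dX+\delta\le0.1$. ∎

### Proof of Theorem 4

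**Making the budget one:** A *padding path* is a blockable edge of length $\delta$ from a new entry node to DA. It adds $g(T-\delta)\in[M,3M]$ to the minimum cost. Add such paths until their total cost exceeds $1-\beta-5\delta$ by an amount in $[0,4M]$. Their number lies between $KW/4$ and $1.2KW$.

Inserting an unblockable edge of length $\lambda_\kappa$ at the end of a padding path lowers its cost by between $\lambda_\kappa/2$ and $\lambda_\kappa$. For $\kappa=k,\dots,1$, do this to unmodified paths until the excess is at most $2\lambda_\kappa$. The excess stays nonnegative. Each round starts with excess at most $4\Lambda\lambda_\kappa$ and so uses at most $8\Lambda$ paths. There are enough paths, since $8k\Lambda=8W\le KW/4$.

Allowing a total numerical error of $\delta$, the padding now costs between $1-\beta-6\delta$ and $1-\beta-2\delta$. By Lemma 4, the minimum cost of the whole graph is at most $1$ if $A$ is solvable, and at least $1+994\delta$ otherwise.

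**The gap in success rate:** If $A$ is solvable, Lemma 1 gives $\mathrm{OPT}\le e^{-T}$.

Suppose $A$ is not solvable, but some defense has $\mathrm{SR}(B)\le e^{-T}+2\epsilon$. Note that $\epsilon=\delta/(2KW)$. There are at most $2KW$ entry nodes, and each has a single outgoing edge, which is blockable. Multiply $1-B(e)$ by $1-4\epsilon$ on these edges. This costs at most $8KW\epsilon=4\delta$ more. Since $e^{-T}\ge1/2$, it lowers the success rate to at most $e^{-T}$, which contradicts Lemma 1. So $\mathrm{OPT}>e^{-T}+2\epsilon$.

Replace each of the $k$ success rates $e^{-\lambda_\kappa}$ by a rational in $(0,1]$ within $\epsilon/100$ of it. Paths have at most six edges, so OPT changes by at most $0.06\epsilon$. Any rational $\rho\in[e^{-T}+0.1\epsilon,\ e^{-T}+0.9\epsilon]$ now has the stated property.

**Structure:** An attack path in the core consists of an outer edge, one middle part, another outer edge and an edge into DA. The graph is therefore acyclic, with at most six edges on any path. It is simple and has $O(KW)$ nodes.

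For the decomposition, list the bags

$$\{\mathrm{DA},\,q_j,\,z_{ij},\,x_{1j},\dots,x_{ij},\,x_{i,j-1},\dots,x_{d,j-1}\}$$

in order of $j$ and then $i$. Each has $d+4$ nodes, and each variable occurs in consecutive bags. Every link, further ladder or padding path meets the rest of the graph only in nodes of one bag.

Delete DA from such a gadget. If it is a link, also delete the four left and right nodes at which its springs end. What remains is a disjoint union of paths with pendant leaves, which has a path decomposition with bags of size two. Sweep through it while keeping the main bag and the deleted nodes. All bags have at most $d+10$ nodes, so the width is at most $d+9$.

**Running time:** We have $\log(1/\epsilon)=O(W+\log K)$. Each $\zeta_{ij}$ is found by binary search, and the margin between $0.55\omega\delta$ and $\omega\delta$ permits approximate comparisons. Recursion (5) amplifies an error by at most $\prod_j\cosh a_j\le1.1$. Polynomially many bits of precision in $KW$ therefore suffice for the $\zeta_{ij}$, $\beta$, the padding and the rates. ∎

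### Proofs of Theorems 1 and 2 and Corollary 1

We use one standard step. Suppose nonnegative integer vectors have sum $\mathbf s$, and we ask whether some subset has sum $\boldsymbol\tau$, where $0\le\boldsymbol\tau\le\mathbf s$. Append the columns $\mathbf s+\boldsymbol\tau$ and $2\mathbf s-\boldsymbol\tau$. Each side of a balanced partition has sum $2\mathbf s$, so the new columns lie on opposite sides unless $\mathbf s=0$. The resulting Vector Partition instance is thus equivalent to the question, and its row sums are $4\mathbf s$.

**Theorem 1:** Abboud et al. [1] prove that, under SETH, for every $\gamma>0$ there is $\gamma'>0$ such that Subset Sum with $m$ items and target $t$ cannot be solved in time $O(t^{1-\gamma}2^{\gamma'm})$. In particular, time $t^{1-\gamma}\mathrm{poly}(m)$ is impossible.

Fix $d$. Discard items larger than $t$, and write all numbers with $d$ digits in base $\Gamma=\lceil(t+1)^{1/d}\rceil$. Let $t_1,\dots,t_d$ be the digits of $t$, lowest first. A subset sums to $t$ exactly when its digit vectors sum to $(t_i+\Gamma c_i-c_{i-1})_{i=1}^d$ for some carries $c_i\in\{0,\dots,m\}$ with $c_0=c_d=0$. Enumerate the carries and discard targets that are out of range. We obtain $\mathrm{poly}(m)$ instances of Vector Partition with $U=4m\Gamma$.

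Apply Theorem 4 to each. With $k$ and $d$ fixed,

$$w\le d+9,\qquad n=O(KW)\le\mathrm{poly}(m)\,t^{1/(kd)},\qquad 1/\epsilon\le\mathrm{poly}(m)\,t^{(k+2)/(kd)}.$$

An algorithm as in (a) would solve Subset Sum in time $\mathrm{poly}(m)\,t^{\theta}$, where

$$\theta=\frac{(k-\eta)(d+9)+C}{kd}$$

and $C$ does not depend on $d$. For large $d$ we have $\theta<1$, a contradiction.

For (b), an $\epsilon$-optimal defense has $\mathrm{SR}(B)\le\rho+\epsilon$ exactly when the instance is solvable. We can compute $\mathrm{SR}(B)$ in polynomial time. The exponent is now

$$\theta=\frac{\big((1-\eta)(d+9)+C\big)(k+2)}{kd},$$

which tends to $(1-\eta)(1+2/k)\le1-\eta^2$ as $d$ grows. ∎

**Theorem 2:** For (a), we use the standard vector encoding of Multicoloured Clique, which is W[1]-hard in the number $\chi$ of colours [4]. Number the vertices $1,\dots,n_0$. Use one coordinate for each colour and each unordered pair of colours, with target $1$. Use one more for each ordered pair of distinct colours, with target $n_0$.

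A vertex $v$ of colour $c$ has entry $1$ at $c$ and entry $v$ at every $(c,c')$. An edge $vv'$ between colours $c\ne c'$ has entry $1$ at $\{c,c'\}$, entry $n_0-v$ at $(c,c')$, and entry $n_0-v'$ at $(c',c)$. All other entries are zero. A subset meets the target exactly when it consists of the vertices and edges of a multicoloured clique. Here $d=O(\chi^2)$ and $U$ is polynomial, so Theorem 4 with $k=1$ gives a parameterized reduction.

For (b), the case $d=1$ is the NP-hard problem Partition. Take $k=\lceil\log_4(4K^3U)\rceil$. Then $\Lambda=4$, the construction takes polynomial time, and $w\le10$. ∎

**Corollary 1:** The constructed failure rates are $O(M)=O(1/n)$. Insert unblockable edges of failure rate zero into ties, springs and padding paths until every attack path has exactly six edges. This preserves OPT and the width bound. Then multiply every edge's success rate by $1-f_0$. The rates become $f_0+O(1/n)$, with at most $k+1$ distinct values. Every $\mathrm{SR}(B)$ is multiplied by the constant $(1-f_0)^6$, and we scale $\rho$ and $\epsilon$ by the same constant. ∎
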